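# Absence of chaos bounds the dimensionality of sinusoidally driven sigmoidal reservoirs in mean-field theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks are thought to support learning by expanding simple signals into high-dimensional activity. A linear reservoir driven by a sinusoid spans at most two dimensions. A non-linear one generates infinitely many harmonics, and it is natural to ask how many dimensions these add before activity becomes chaotic. We study this question for the periodic, half-period antisymmetric solutions of the mean-field equations of Gaussian reservoirs. For a class of sigmoids that includes tanh, we prove that the first principal component of every non-chaotic solution carries at least one tenth of the variance. The participation ratio is thus at most 100, for all connectivity strengths, frequencies and amplitudes. We then solve a weak-drive limit of the tanh network, in which the participation ratio approaches $\pi/(2\pi-3\sqrt3)\approx2.89$ at the edge of chaos. Finally, we consider stationary solutions under a two-phase drive, with any odd activation function of bounded, continuous slope. There the participation ratio is below 4.9 in the absence of chaos, and $\pi/(2\pi-3\sqrt3)$ is the optimal bound under local stability.

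## 1 Introduction

In reservoir computing, a fixed random network turns an input into a collection of time courses, and a trained readout combines them [1, 2]. The usefulness of the reservoir depends on how diverse these time courses are. A common way of seeking diversity is to increase the recurrent coupling until the network is almost chaotic [3].

Susman, Mastrogiuseppe, Brenner and Barak [4] made this idea quantitative for feedback networks trained to generate a sinusoid. They related learning performance to the dimensionality $d$ of the driven reservoir, measured by the participation ratio. For linear reservoirs of connectivity strength $g<1$, they found that $d\le2$, with a maximum at the frequency $\omega^*=\sqrt{1-g^2}$. In simulations of tanh reservoirs, they observed that trajectories curve into many directions but keep most of their variance in a plane. They left the analysis of non-linear reservoirs open.

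How far can non-linearity improve on the linear bound? The covariance no longer has rank two. Moreover, a strong drive suppresses chaos [5], so that stable activity is possible with large $g$ and saturated units. Could suitable values of the coupling, frequency and amplitude make a stable representation arbitrarily high-dimensional?

Earlier theory does not settle this question. Rajan, Abbott and Sompolinsky studied entrainment by sinusoids with random phases, solved the mean-field equation numerically, and noted that it becomes a Duffing equation for weak inputs near $g=1$ [5, 6]. Lyapunov exponents of driven networks were computed in [7, 8], and conditions for generating a sinusoid in closed loop were studied in [9]. Analytical work on dimensionality has largely concerned chaotic or noise-driven activity, whose dimension is proportional to network size [10–12]. We know of no earlier bound on the dimensionality of entrained non-linear activity that is uniform in the parameters.

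In this work, we prove such a bound for tanh and related sigmoids, using the in-phase drive of [4] (Section 2.2). We also construct non-chaotic tanh states whose dimensionality approaches $2.89\ldots$, beyond the linear limit (Section 2.3). For a drive with two phases, this constant is the optimal bound over locally stable stationary states and odd activation functions of bounded, continuous slope (Section 2.4). All statements concern solutions of the large-network mean-field equations that share the period and the sign symmetry of the drive. We take these equations as the model, and make no claim about finite networks.

## 2 Results

### 2.1 Open loop: periodic states of non-linear reservoirs

We consider the open-loop dynamics of [4],

$$\dot{\mathbf x}=-\mathbf x+\mathbf J\Phi(\mathbf x)+\mathbf m\,u(t),\qquad u(t)=A\sin\omega t,$$

with $g,A,\omega>0$ and independent weights $J_{ij}\sim\mathcal N(0,g^2/N)$, $m_i\sim\mathcal N(0,1)$. Throughout, $\Phi$ is odd and has a bounded, continuous derivative. We write $T=2\pi/\omega$, and $\langle\cdot\rangle$ for an average over one period.

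In mean-field theory [13, 8], a unit is described by a centered Gaussian process $x(t)$ whose covariance obeys

$$(1+\partial_t)(1+\partial_s)C(t,s)=u(t)u(s)+K(t,s),\qquad K(t,s)=g^2\,\mathbb E\,\Phi(x(t))\Phi(x(s)).\tag{1}$$

A **periodic state** is a continuous positive semidefinite kernel that solves Eq. (1) and satisfies $C(t+T/2,s)=-C(t,s)$. This symmetry expresses that the response changes sign with the drive, as it must when it is independent of initial conditions. We read Eq. (1) in integrated form, inverting $1+\partial$ by the filter

$$(Gf)(t)=\int_0^\infty e^{-r}f(t-r)\,dr.$$

In particular, $x$ is continuously differentiable in mean square.

**Dimensionality.** The variances per unit along the principal components are the eigenvalues $\nu_1\ge\nu_2\ge\dots$ of the operator $h\mapsto\langle C(\cdot,s)h(s)\rangle_s$. As in [4], we define

$$P=\sum_i\nu_i=\langle C(t,t)\rangle,\qquad d=\frac{P^2}{\sum_i\nu_i^2}.$$

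We also use the normalized autocorrelation

$$\rho(\tau)=\frac{\langle C(t+\tau,t)\rangle_t}{P}=\sum_{k=1,3,\dots}p_k\cos k\omega\tau,$$

where $p_k\ge0$ is the fraction of variance in harmonic $k$.

**Chaos.** The covariance of an infinitesimal perturbation obeys [13, 7, 8]

$$(1+\partial_t)(1+\partial_s)\Delta=V\Delta,\qquad V(t,s)=g^2\,\mathbb E\,\Phi'(x(t))\Phi'(x(s)),\tag{2}$$

with $\Delta(t,0)=\Delta(0,t)=e^{-t}$. The largest Lyapunov exponent is

$$\Lambda=\limsup_{t\to\infty}\frac{\log\Delta(t,t)}{2t}.$$

A state is **non-chaotic** if $\Lambda\le0$. This allows perturbations to grow during part of each cycle.

### 2.2 A uniform bound on dimensionality

We call $\Phi$ a **mixture sigmoid** if

$$\Phi'(x)=\int e^{-ax^2/2}\,d\mu(a)$$

for a probability measure $\mu$ on $[0,\infty)$. Examples are the identity, the error function scaled to unit slope, and arctan. The class also contains tanh, because

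$$\operatorname{sech}^2x=\prod_{j\ge0}\Big(1+\frac{4x^2}{(2j+1)^2\pi^2}\Big)^{-2}$$

is the Laplace transform, in the variable $x^2/2$, of a sum of independent gamma variables.

Let $Z$ be a standard Gaussian variable. We define the mean gain at variance $q$, and the effective gain of a state, by

$$\kappa(q)=g\,\mathbb E\,\Phi'(\sqrt q\,Z),\qquad c=\kappa(P).$$

**Theorem 1.** *Let $\Phi$ be a mixture sigmoid. For all $g,A,\omega>0$, every non-chaotic periodic state satisfies $c\le1$ and*

$$P\le\frac95\cdot\frac{A^2/2}{1+\omega^2-c^2},\qquad \nu_1\ge\frac P{10},\qquad d\le100.$$

The expression multiplying $9/5$ is the variance of the linear reservoir of [4], with $g$ replaced by $c$. Non-linearity therefore cannot generate much more variance than this linear network without also generating chaos.

The main difficulty is that an in-phase drive makes the variance $C(t,t)$ oscillate, so that neither Eq. (1) nor Eq. (2) is stationary. We first show that time-averaging the covariance can only lower the growth rate of perturbations, which leads to the bound on $P$ (Appendices 4.1–4.3). We then measure time with a clock that runs in proportion to the instantaneous gain. A sinusoid in this clock captures a fixed fraction of the variance (Appendices 4.4 and 4.5).

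### 2.3 Exceeding the linear bound at the edge of chaos

We next ask whether stable tanh reservoirs can exceed $d=2$ at all. The linear theory suggests where to look: when $1-g^2\ll\omega\ll1$, its trajectories are nearly circular [4]. We choose parameters for which the effective gain satisfies this condition, and for which the drive is too slow for harmonics to be filtered out.

For $\gamma\ge2$, let $R_\gamma(\varphi)$ be the unique solution in $[-1,1]$ of

$$R+\frac{R-R^3}{\gamma}=\cos\varphi.\tag{3}$$

**Theorem 2.** *Let $\Phi=\tanh$, fix $\gamma>0$, and let $\delta\downarrow0$ with*

$$g=1+\delta,\qquad A^2=\tfrac43\gamma\delta^3,\qquad \omega/\delta\to0,\qquad\omega/\delta^2\to\infty.$$

*Periodic states exist, and any choice of them has the following properties.*

*(i) If $\gamma<2$, then $\Lambda>0$ for all small $\delta$.*

*(ii) If $\gamma>2$, then $\Lambda\le-\frac{\gamma-2}{3}\delta^2+o(\delta^2)$. Moreover, $C(t,s)/P-R_\gamma(\omega(t-s))$ tends to zero in mean square over $(t,s)$, and $d\to1/\langle R_\gamma^2\rangle$.*

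The proof is in Appendix 4.6. In this regime, the edge of chaos is thus located at $A^2\sim\frac83(g-1)^3$.

By Eq. (3), $|R_\gamma|$ decreases to $|R_2|$ as $\gamma\downarrow2$. The triple-angle formula gives, for $|\varphi|\le\pi$,

$$R_2(\varphi)=2\sin\Big(\frac\pi6-\frac{|\varphi|}3\Big)=\frac{12\sqrt3}{\pi}\sum_{k=1,3,\dots}\frac{\cos k\varphi}{9k^2-1}.\tag{4}$$

Taking $\delta\downarrow0$ and then $\gamma\downarrow2$, we obtain non-chaotic states with

$$d\to d_*=\frac{\pi}{2\pi-3\sqrt3}\approx2.890,\qquad p_1\to p_*=\frac{3\sqrt3}{2\pi}\approx0.827.$$

About 17% of the variance leaves the principal plane, although the activity of each unit tends to zero. The limiting principal component spectrum decays as the inverse square of the rank.

### 2.4 Two-phase drive: an optimal bound across activation functions

Could another non-linearity do better than Eq. (4)? We can answer this precisely when the input is

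$$\frac A{\sqrt2}\,(\mathbf m\sin\omega t+\mathbf m'\cos\omega t),$$

with $\mathbf m'$ an independent copy of $\mathbf m$. This is a Gaussian version of the random-phase drive of [5]. In Eq. (1), it replaces $u(t)u(s)$ by $\frac{A^2}2\cos\omega(t-s)$.

We consider stationary periodic states, for which $C(t,s)=P\rho(t-s)$. Such a state is **locally stable** if $g^2\,\mathbb E\,\Phi'(x)^2\le1$. This is the usual condition on the spectrum of the instantaneous Jacobian, and it implies $\Lambda\le0$ [7].

**Theorem 3.** *Let $\Phi$ be any odd function with a bounded, continuous derivative. For all $g,A,\omega>0$, stationary periodic states under the two-phase drive satisfy the following.*

*(i) If the state is non-chaotic, then $p_1>0.64$ and $d<4.9$.*

*(ii) If the state is locally stable, then $\rho(\tau)\ge R_2(\omega\tau)$ for $|\omega\tau|\le\pi/2$. Consequently $p_1\ge p_*$ and $d\le d_*$. Neither constant can be improved, even for $\Phi=\tanh$.*

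The activation function need not be monotone or saturating. The proof (Appendix 4.7) shows that a weak cubic non-linearity produces the most decorrelation that local stability allows.

## 3 Discussion

We asked how far the two-dimensional representation of [4] can be enlarged by non-linearity. For tanh reservoirs with in-phase drive, the supremum of $d$ over non-chaotic periodic states lies between $d_*$ and 100. The linear bound can be exceeded, but no choice of coupling, frequency and amplitude makes the dimensionality diverge. For stationary states under a two-phase drive, the supremum lies between $d_*$ and 4.9, and it equals $d_*$ under local stability.

We do not expect the constant 100 to be close to optimal, and we have not determined the exact supremum under $\Lambda\le0$ for either drive. Continuous-time networks can be locally unstable without being chaotic [7], and such states might exceed $d_*$. We also do not know whether Theorem 1 holds for all odd activation functions.

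Following [4], we measured the dimensionality of the activations $\mathbf x$ rather than that of the rates $\Phi(\mathbf x)$. The bounds constrain how variance is distributed across components. They do not prevent a readout with large weights from using components of small variance, and they do not address closed-loop stability.

## 4 Appendix

### 4.1 Gaussian averages

Expand $g\Phi(\sqrt P\,Z)/\sqrt P$ in orthonormal Hermite polynomials, and let $b_n$ be the squared coefficients. Only odd $n$ occur, and Gaussian integration by parts gives $b_1=c^2$. For a Gaussian pair with variances $P$ and correlation $r$, Mehler's formula gives

$$K=P\sum_nb_nr^n,\qquad V=\sum_nnb_nr^{n-1}.$$

We use the notation

$$q(t)=C(t,t),\qquad b=\sum_{n\ge3}b_n,\qquad W(\tau)=\sum_nnb_n\rho(\tau)^{n-1},$$

$$I=\frac{A^2}{2P},\qquad X=1+\omega^2-c^2,\qquad v^2=\frac{\langle\mathbb E\dot x^2\rangle}{P}=\sum_kk^2\omega^2p_k\ge\omega^2.$$

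**Lemma 1.** *For a mixture sigmoid:*

*(a) $\log V$ is a convex function of the $2\times2$ covariance matrix $\Sigma$ of the Gaussian pair;*

*(b) $\mathbb E\,\Phi(\sqrt q\,Z)^2$ is concave in $q$;*

*(c) $\kappa(q)^{-2}$ is concave in $q$.*

*Proof.* Gaussian integration gives

$$V=g^2\iint\det\big(\mathrm{Id}+D^{1/2}\Sigma D^{1/2}\big)^{-1/2}\,d\mu(a)\,d\mu(a'),\qquad D=\operatorname{diag}(a,a').$$

The integrand is log-convex in $\Sigma$, and mixtures preserve log-convexity. This proves (a).

At fixed variances, the derivative of $K$ with respect to the off-diagonal covariance is $V$. Integrating from $0$ to $q$ gives the arcsine kernel [14], which we write as

$$\mathbb E\,\Phi(\sqrt q\,Z)^2=\iint\frac1{\sqrt{aa'}}\arctan\frac{\sqrt{aa'}\,q}{\sqrt{1+(a+a')q}}\;d\mu(a)\,d\mu(a').$$

The case $aa'=0$ is understood by continuity. Both arctan and $q\mapsto q/\sqrt{1+(a+a')q}$ are increasing and concave on $[0,\infty)$, which proves (b).

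Finally, $g^2\kappa(q)^{-2}=\big(\int(1+aq)^{-1/2}d\mu\big)^{-2}$ is a power mean, with exponent $-1/2$, of positive affine functions of $q$. It is concave by the reverse Minkowski inequality. ∎

### 4.2 Bounds on the Lyapunov exponent

For stationary states, the next lemma is the Schrödinger criterion of [13, 7]. We extend its necessary condition to oscillating variances by the argument behind Kingman's log-convexity theorem [15].

**Lemma 2.** *Consider a periodic state, and suppose that $\Phi$ is a mixture sigmoid or that the state is stationary. Then*

$$\Lambda\le\big\langle\sqrt{V(t,t)}\big\rangle-1.\tag{5}$$

*If $\Lambda\le0$, then every compactly supported Lipschitz function $\psi$ satisfies*

$$\int_{\mathbb R}\big[\psi'^2+(1-W)\psi^2\big]\,d\tau\ge0.\tag{6}$$

*Proof.* In both cases $V\ge0$. The function $E_V=e^{t+s}\Delta$ solves $E_V=1+\int_0^t\int_0^sVE_V$, so

$$E_V(t,s)=\sum_{k\ge0}\ \int_{\substack{0<t_1<\dots<t_k<t\\0<s_1<\dots<s_k<s}}\ \prod_{j=1}^kV(t_j,s_j)\,dt_j\,ds_j.$$

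The inequality $V(t,s)^2\le V(t,t)V(s,s)$ gives $E_V(t,t)\le\exp\big(2\int_0^t\sqrt{V(r,r)}\,dr\big)$. This proves Eq. (5).

In the series for $E_V(t+T,t+T)$, restrict all variables to $(h,t+h)$ and average over $h\in[0,T]$. For a mixture sigmoid, Jensen's inequality and Lemma 1(a) give

$$\Big\langle\prod_jV(t_j+h,s_j+h)\Big\rangle_h\ge\prod_j\exp\big\langle\log V(t_j+h,s_j+h)\big\rangle_h\ge\prod_jW(t_j-s_j).$$

Here we used that the averaged covariance matrix has variances $P$ and correlation $\rho(t_j-s_j)$. For a stationary state, the two ends of this chain are equal. In both cases,

$$E_V(t+T,t+T)\ge E_W(t,t),$$

where $E_W$ is the series built from $W(t-s)$.

Suppose Eq. (6) fails. On some bounded interval centered at zero, there is then a positive Dirichlet eigenfunction with $\psi''+W\psi=\lambda^2\psi$ and $\lambda>1$. Its extension by zero satisfies $\psi''+W\psi\ge\lambda^2\psi$ in the sense of distributions. Hence $F=e^{\lambda(t+s)}\psi(t-s)$ satisfies $\partial_t\partial_sF\le WF$.

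Since $\psi$ has compact support, $F$ is bounded on the two axes. Thus $F\le M+\int_0^t\int_0^sWF$ for a constant $M$, and iteration gives $F\le ME_W$. It follows that $\Lambda\ge\lambda-1>0$. ∎

### 4.3 Upper bound on the total variance

Assume the hypotheses of Lemma 2 and $\Lambda\le0$. Since $W\ge c^2$, slowly varying test functions in Eq. (6) give $c\le1$.

The curve $\tau\mapsto(\sqrt{p_k}\,e^{ik\omega\tau})_k$ moves on a unit sphere at speed $v$. The cosine of its angle from the starting point is $\rho(\tau)$. Hence $\rho(\tau)\ge\cos v\tau$ for $|v\tau|\le\pi/2$. Taking $\psi=\cos v\tau$ on this interval, and zero elsewhere, we obtain

$$1+v^2-c^2\ge\sum_{n\ge3}w_nb_n,\qquad w_n=n\,\frac{\int_0^{\pi/2}\cos^{n+1}y\,dy}{\int_0^{\pi/2}\cos^2y\,dy}.\tag{7}$$

We have $w_3=9/4$, $w_5=25/8$, and $w_{n+2}/w_n=(n+2)^2/(n(n+3))>1$. In particular, $b\le\frac49(1+v^2-c^2)$.

We now specialize to the setting of Theorem 1. On the diagonal, Eq. (1) reads

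$$q+\dot q+\mathbb E\dot x^2=u^2+g^2\,\mathbb E\,\Phi(\sqrt q\,Z)^2.\tag{8}$$

Averaging and using Lemma 1(b) gives $1+v^2\le I+c^2+b$. Therefore

$$I\ge\tfrac59(1+v^2-c^2)\ge\tfrac59X,\tag{9}$$

which is the bound on $P$ in Theorem 1.

### 4.4 The linear part of the response

This section applies to every periodic state of Eq. (1) with a mixture sigmoid, whatever the sign of $\Lambda$. Let $\kappa_t=\kappa(q(t))$, which is positive and has period $T/2$. By Gaussian integration by parts, the residual $g\Phi(x(t))-\kappa_tx(t)$ is uncorrelated with every $x(s)$. Denoting its covariance by $Q$, we have

$$K(t,s)=\kappa_t\kappa_sC(t,s)+Q(t,s),\qquad Q\succeq0.$$

Define $y_0=Gu$ and $y_k=G(\kappa_ty_{k-1})$. Iterating Eq. (1) and discarding positive semidefinite terms gives

$$C\succeq\sum_{k\ge0}y_k\otimes y_k.\tag{10}$$

We introduce the clock

$$\theta(t)=\frac1{\bar\kappa}\int_0^t\kappa_r\,dr,\qquad\bar\kappa=\langle\kappa_t\rangle.$$

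It fixes all multiples of $T/2$, so $\sin\omega t$ and $\sin\omega\theta(t)$ have the same sign. For a function $f$, define $\tilde f$ by $\tilde f(\theta(t))=e^{t-\theta(t)}f(t)$. The chain rule gives

$$\big((1+\partial)\tilde f\big)(\theta(t))=w(t)\,\big((1+\partial)f\big)(t),\qquad w=e^{t-\theta}/\dot\theta.\tag{11}$$

It follows that $\tilde y_k=\bar\kappa\,G\tilde y_{k-1}$. Each step thus multiplies the modulus of the first harmonic by $\bar\kappa/\sqrt{1+\omega^2}$. The first harmonic of $\tilde y_0$ is non-zero, because $(1+\partial)\tilde y_0$ has the sign of $\sin\omega\theta$. Since Eq. (10) gives $\sum_k\langle y_k^2\rangle\le P$, we conclude that

$$\bar X:=1+\omega^2-\bar\kappa^2>0.\tag{12}$$

### 4.5 Lower bound on the first principal component

We complete the proof of Theorem 1. As $d\le(P/\nu_1)^2$, it suffices to show that $\nu_1\ge P/10$.

Suppose first that $X\ge0.22$. From $c\le1$ we have $\omega^2\le X$, so Eqs. (9) and (10) give

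$$\frac{\nu_1}P\ge\frac{\langle y_0^2\rangle}P=\frac I{1+\omega^2}\ge\frac59\cdot\frac X{1+X}\ge\frac59\cdot\frac{0.22}{1.22}>\frac1{10}.$$

From now on $X<0.22$, and hence $c^2>0.78$.

**Distortion of the clock.** Define $\eta\ge0$ by $\eta^2=\langle1/\dot\theta\rangle-1$. Lemma 1(c) gives $\langle\kappa_t^{-1}\rangle\le\langle\kappa_t^{-2}\rangle^{1/2}\le1/c$, so $\bar\kappa\ge c(1+\eta^2)$. Therefore

$$0<\bar X\le X-2c^2\eta^2\le X(1-7\eta^2).\tag{13}$$

We claim that

$$M:=\Big\langle\sqrt{\sin\omega t\,\sin\omega\theta(t)}\Big\rangle\ge\frac2\pi\Big(1-\frac34\eta\Big).\tag{14}$$

To see this, rescale time so that a half-period is $[0,\pi]$, and let $f(y)=\theta^{-1}(y)-y$. Then $f(0)=f(\pi)=0$ and $\int_0^\pi f'^2=\pi\eta^2$. Fubini's theorem, integration by parts and the Cauchy–Schwarz inequality give, in turn,

$$\int_0^\pi|\sin t-\sin\theta(t)|\,dt\le\int_0^\pi|\cos y|\,|f|\,dy\le\int_0^\pi(1-\sin y)\,|f'|\,dy\le\pi\eta\sqrt{\frac32-\frac4\pi}.$$

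The middle step uses the primitive $\operatorname{sign}(y-\pi/2)(1-\sin y)$ of $|\cos y|$. Eq. (14) now follows from $\sqrt{rr'}\ge r-|r-r'|$ for $r,r'\ge0$, together with $\frac\pi2\sqrt{\frac32-\frac4\pi}<\frac34$.

**Projection on a sinusoid in the new clock.** Set

$$\alpha=1-\bar X=\bar\kappa^2-\omega^2,\qquad\zeta=\frac{\alpha+i\omega}{\bar\kappa}.$$

Then $1-|\zeta|^2=\alpha\bar X/\bar\kappa^2>0$. The periodic function $z=\sum_k\zeta^ky_k$ solves $\dot z=-z+\zeta\kappa_tz+u$. Consequently $Y=-\operatorname{Im}(ze^{-i\omega\theta})$ solves

$$\dot Y=-(1-\alpha\dot\theta)\,Y+F,\qquad F=A\sin\omega t\,\sin\omega\theta\ge0.$$

The mean damping is $\bar X>0$, so the periodic solution is unique and strictly positive. Dividing by $Y$ and averaging gives $\langle F/Y\rangle=\bar X$. By the Cauchy–Schwarz inequality,

$$\langle Y\rangle\ge\langle\sqrt F\rangle^2/\bar X=AM^2/\bar X.$$

Testing Eq. (10) on the unit vector $e^{i\omega\theta}$ yields

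$$\nu_1\ge\sum_k\big|\langle y_ke^{-i\omega\theta}\rangle\big|^2\ge(1-|\zeta|^2)\,\langle Y\rangle^2\ge\frac\alpha{\bar\kappa^2}\cdot\frac{A^2M^4}{\bar X}.$$

We have $\alpha/\bar\kappa^2\ge1-\omega^2/c^2=(1-X)/c^2\ge0.78$. Inserting Eqs. (9), (13) and (14), we obtain

$$\frac{\nu_1}P\ge0.78\cdot\frac{10}9\cdot\frac{16}{\pi^4}\cdot\frac{(1-\frac34\eta)^4}{1-7\eta^2}\ge0.1423\,\frac{(1-\frac34\eta)^4}{1-7\eta^2}.$$

By Eq. (13), $\frac34\eta<0.3$. For $0\le r\le0.3$ we have $(1-r)^4\ge1-4r+4.8r^2$. Hence

$$(1-\tfrac34\eta)^4-0.704\,(1-7\eta^2)\ge0.296-3\eta+7.628\,\eta^2>0,$$

since the discriminant is negative. Finally $0.1423\times0.704>0.1$, which proves Theorem 1. ∎

### 4.6 Analysis of weakly driven tanh reservoirs

We prove Theorem 2. All error terms are uniform over periodic states.

**Existence.** Consider the continuous positive semidefinite kernels that have the required symmetry and are bounded by $A^2+g^2$. They form a closed convex set. The map $C\mapsto(G\otimes G)(u\otimes u+K)$ sends this set continuously into a uniformly Lipschitz subset of itself. Schauder's theorem provides a fixed point.

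**Variance and gain.** At a maximum of $q$, Eq. (8) gives $q\le A^2+g^2\,\mathbb E\tanh^2(\sqrt q\,Z)$. The ratio $\mathbb E\tanh^2(\sqrt q\,Z)/q$ is non-increasing by Lemma 1(b), and equals $1-2q+O(q^2)$. If $\max q\ge\delta$, this ratio is at least $1-2\delta-O(\delta^2)$ at the maximum. In all cases, therefore, $\max q\le\delta+O(\delta^2)$, and

$$\kappa_t=1+\delta-q(t)+O(\delta^2)\ge1-O(\delta^2).$$

Eq. (12) gives $\bar\kappa\le1+o(\delta^2)$. Together these bounds imply

$$\langle|\kappa_t-1|\rangle=O(\delta^2),\qquad\langle|q-\delta|\rangle=O(\delta^2),\qquad\sup_t|\theta-t|=O(\delta^2/\omega)\to0.\tag{15}$$

Also $\dot\theta\to1$ and $w\to1$ uniformly. Since $\kappa''$ is bounded,

$$\bar\kappa-c=O\big(\langle(q-P)^2\rangle\big)=O(\delta^3).$$

The residual of Appendix 4.4 equals $-(x^3-3qx)/3+O(\delta^{5/2})$ in $L^2$. Using this, and expanding $\Phi'$ in the same way, we find

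$$Q=\tfrac23C^3+O(\delta^4),\qquad V(t,t)=\kappa_t^2+2q(t)^2+O(\delta^3).\tag{16}$$

Powers of kernels are taken pointwise.

**Reduction to a stationary equation.** Let $\tilde C$ be the covariance of $\tilde x$. By Eq. (11),

$$\big[(1+\partial_1)(1+\partial_2)-\bar\kappa^2\big]\tilde C=S,\qquad S(\theta(t),\theta(s))=w(t)w(s)\big[u(t)u(s)+Q(t,s)\big].$$

The kernel $S$ is positive semidefinite and has trace $O(\delta^3)$. By Eqs. (15) and (16), $S=u\otimes u+\frac23\tilde C^3+o(\delta^3)$ uniformly.

On the Fourier mode $e^{i\omega(j\theta_1-k\theta_2)}$, the operator in brackets acts by a factor with imaginary part $\omega(j-k)$. Since $|S_{jk}|^2\le S_{jj}S_{kk}$, for every integer $l\ne0$ we have

$$\sum_k|\tilde C_{k+l,k}|\le\frac{\operatorname{Tr}S}{\omega|l|}.$$

The left side bounds the $l$-th Fourier coefficient of $\theta\mapsto\tilde C(\theta+\tau,\theta)$. This function therefore differs from its mean by $O(\delta^3/\omega)=o(\delta)$ in root mean square, uniformly in $\tau$.

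Write that mean as $\tilde PR(\omega\tau)$, with $R(0)=1$ and $\tilde P\sim\delta$. The function $R$ is a convex combination of odd cosine harmonics. Set

$$\beta=\tfrac23\delta^2,\qquad\epsilon^2=\omega^2/\beta\to0,\qquad B=(1-\bar\kappa^2)/\beta=O(1).$$

Averaging the equation for $\tilde C$ at fixed lag gives, uniformly in $\varphi$,

$$-\epsilon^2R''+BR=R^3+\gamma\cos\varphi+o(1).\tag{17}$$

We also need to return to the original clock. Averaging Eq. (8) and using Eqs. (15) and (16) gives $\langle\mathbb E\dot x^2\rangle=O(\delta^3)$. As $\sup|\theta-t|\to0$, it follows that $\langle\mathbb E(x-\tilde x)^2\rangle=o(\delta)$. Hence

$$\sup_\tau|\rho(\tau)-R(\omega\tau)|\to0,\qquad\Big\langle\big[C(t,s)/P-R(\omega(t-s))\big]^2\Big\rangle_{t,s}\to0.\tag{18}$$

**The case $\gamma>2$.** Since $R''(0)\le0$, Eq. (17) gives $B\le\gamma+1+o(1)$. Let $r_1$ be the first cosine coefficient of $R$. The coefficients of $R^3$ are non-negative, so $(B+\epsilon^2)r_1\ge\gamma-o(1)$. For small $\delta$ we thus have $r_1\ge2/3$, and

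$$R(\varphi)\ge r_1\cos\varphi-(1-r_1)\ge\tfrac14\qquad\text{for }|\varphi|\le\tfrac12.$$

Let $H(r)=(\gamma+1)r-r^3$. On $[-1,1]$ it satisfies $H'\ge\gamma-2>0$ and $H\le\gamma$. Suppose that $\gamma+1-B\ge\ell>0$ along a subsequence. For $|\varphi|\le\frac12$, Eq. (17) then gives

$$\epsilon^2R''\le\gamma(1-\cos\varphi)-\ell/4+o(1).$$

Thus $R''\le-\ell/(8\epsilon^2)$ on a fixed neighbourhood of zero. This contradicts $R'(0)=0$ and $|R|\le1$.

Therefore $B\to\gamma+1$, and Eq. (17) becomes

$$\epsilon^2R''=H(R)-H(R_\gamma)+o(1).$$

At a maximum of $R-R_\gamma$ we have $R''\le R_\gamma''$, and $R_\gamma''$ is bounded. Since $H'\ge\gamma-2$, this maximum is at most $o(1)$. The same argument at a minimum shows that $R\to R_\gamma$ uniformly. Eq. (18) now gives the limits of $C/P$ and of $d=P^2/\langle C^2\rangle_{t,s}$.

Finally, Eqs. (5), (15) and (16) give

$$\Lambda\le\bar\kappa-1+\delta^2+o(\delta^2)=-\frac{\gamma-2}3\,\delta^2+o(\delta^2).$$

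**The case $\gamma<2$.** We adapt the nodal argument of [13]. Suppose that $\Lambda\le0$ along a sequence $\delta\to0$. By Eq. (17), along a subsequence $B\to B_0$ and $R(\epsilon\xi)\to f(\xi)$ locally in $C^1$, where

$$f''=B_0f-f^3-\gamma,\qquad f(0)=1,\qquad f'(0)=0,\qquad|f|\le1.$$

Expanding $\Phi'$ gives $W=c^2+2P^2\rho^2+O(\delta^3)$. By Eq. (18) and $\bar\kappa-c=O(\delta^3)$, this means $1-W(\tau)=\beta\,[B-3R(\omega\tau)^2+o(1)]$. Rescaling Eq. (6) by $\xi=\sqrt\beta\,\tau$ shows that the form

$$\mathcal Q(\psi,\psi)=\int\big[\psi'^2+(B_0-3f^2)\psi^2\big]\,d\xi$$

is non-negative on compactly supported Lipschitz functions.

The function $h=f'$ is bounded, vanishes at zero, and solves $h''=(B_0-3f^2)h$. Let $\psi_L=(1-\xi/L)h$ on $[0,L]$, and zero elsewhere. Fix a smooth compactly supported $\chi$ with $\chi(0)=1$. Integration by parts gives, as $L\to\infty$,

$$\mathcal Q(\psi_L,\psi_L)=L^{-2}\int_0^Lh^2\,d\xi\to0,\qquad\mathcal Q(\psi_L,\chi)\to-h'(0).$$

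The Cauchy–Schwarz inequality for $\mathcal Q$ forces $h'(0)=0$. Thus $h\equiv0$, so $f\equiv1$ and $B_0=\gamma+1$. Non-negativity of $\mathcal Q$ then requires $B_0\ge3$, contradicting $\gamma<2$. ∎

### 4.7 Analysis of the two-phase drive

We prove Theorem 3. For a stationary state, the mean-field equation is

$$-\rho''+L(\rho)=I\cos\omega\tau,\qquad L(r)=r-\sum_nb_nr^n.\tag{19}$$

**Non-chaotic states.** Let $D=1+v^2-c^2\ge X$. At $\tau=0$, Eq. (19) gives $D=I+b>0$. All powers of $\rho$ have non-negative cosine coefficients, and the first coefficient of $\rho^3$ is at least $\frac34p_1^3$. The first harmonic of Eq. (19) therefore gives

$$Dp_1\ge Xp_1\ge I+\tfrac34b_3p_1^3.\tag{20}$$

Subtracting from $D=I+b$, and recalling Eq. (7), we have

$$D(1-p_1)\le b_3\big(1-\tfrac34p_1^3\big)+\sum_{n\ge5}b_n,\qquad D\ge\tfrac94b_3+\tfrac{25}8\sum_{n\ge5}b_n.$$

Hence $1-p_1\le\max\{\frac49-\frac13p_1^3,\ \frac8{25}\}$. Either $p_1\ge0.68$ or $p_1-p_1^3/3\ge5/9$, and in both cases $p_1>0.64$. It follows that $d=2/\sum_kp_k^2<4.9$.

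**Locally stable states.** Local stability means $\sigma:=\sum_nnb_n\le1$, so $L$ is non-decreasing on $[-1,1]$. We write

$$L(r)=(1-\sigma)\,r+\sum_{n\ge3}(n-1)b_n\Big[r+r\,\frac{1-r^{n-1}}{n-1}\Big].$$

For $r\in[0,1]$, the ratio $(1-r^j)/j$ is non-increasing in $j$. Both $r$ and each bracket are thus at most $(3r-r^3)/2$, which gives

$$L(r)\le L(1)\,\frac{3r-r^3}2.$$

At $\tau=0$, Eq. (19) gives $I=v^2+L(1)\ge\omega^2+L(1)$.

Let $\rho_*(\tau)=R_2(\omega\tau)$. For $0<\omega\tau<\pi/2$, Eqs. (3) and (4) give $0<\rho_*\le\cos\omega\tau$ and

$$-\rho_*''+L(\rho_*)\le\frac{\omega^2}9\rho_*+L(1)\cos\omega\tau<I\cos\omega\tau.$$

Both $\rho$ and $\rho_*$ equal 1 at $\tau=0$ and vanish at $\omega\tau=\pi/2$. At a positive interior maximum of $\rho_*-\rho$, we would have $-\rho_*''\ge-\rho''$ and $L(\rho_*)\ge L(\rho)$. By Eq. (19), this contradicts the strict inequality above. Hence $\rho\ge\rho_*\ge0$ on this interval. By symmetry,

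$$p_1=2\langle\rho\cos\omega\tau\rangle\ge p_*,\qquad\frac1d=\langle\rho^2\rangle\ge\langle R_2^2\rangle=2-\frac{3\sqrt3}\pi=\frac1{d_*}.$$

**Optimality.** Take $\Phi=\tanh$ and the parameters of Theorem 2, with $\gamma>2$. Schauder's theorem, applied to stationary kernels, provides a stationary periodic state. Its variance is constant, so $\theta(t)=t$ and $\bar\kappa=c$. Eq. (12) follows from Eq. (20), whose derivation did not use stability.

The variance and gain estimates of Appendix 4.6 then apply unchanged, and Eq. (19) reduces directly to Eq. (17) with $R(\omega\tau)=\rho(\tau)$. As before, $B\to\gamma+1$ and $R\to R_\gamma$ uniformly. By Eq. (16),

$$g^2\,\mathbb E\,\Phi'(x)^2=1-\tfrac23(\gamma-2)\delta^2+o(\delta^2)<1$$

for small $\delta$, so these states are locally stable. Letting $\delta\downarrow0$ and then $\gamma\downarrow2$ gives $p_1\to p_*$ and $d\to d_*$. ∎
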